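# A Short Proof of Universal Approximation for Multiple Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

Back and Chen showed that one neural network with fixed weights can approximate a whole family of nonlinear operators. Their proof rests on earlier approximation theorems for functions and functionals. In this paper we give a short proof which assumes no result about neural networks. It uses one integral, one first derivative, an induction and the Stone–Weierstrass theorem.

## 1 Introduction

Universal approximation theorems are usually proved in stages. Networks with one hidden layer approximate continuous functions on compact sets when the continuous activation is bounded and nonconstant (Hornik 1991), or merely nonpolynomial (Leshno, Lin, Pinkus & Schocken 1993, Pinkus 1999). The theory passes from functions to functionals and operators (Chen & Chen 1993, 1995), and then to *multiple nonlinear operators* (MNOs), in which an extra input selects the operator (Back & Chen 2002). Related results have appeared under the names *multiple-input operators* (Jin, Meng & Lu 2022), *multi-operator learning* (Weihs, Sun, Zhang & Schaeffer 2025) and *topological DeepONets* (Ismailov 2026b).

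The shortest earlier route to the MNO theorem that we know adapts the density proofs of Ismailov (2026a) and Bilokopytov & Xanthos (2026). One convolves the activation with infinitely differentiable kernels, differentiates to all orders in the weight, and checks that smoothing has not made the required derivatives vanish. The Weierstrass theorem then gives density in one variable. Finally, one approximates the target by sums of exponentials, using Stone–Weierstrass, and replaces each exponential by a network. Since exponentials factor, this also handles three inputs.

In this paper we replace the smooth kernels, the higher derivatives, the one-variable density theorem and the exponentials by a single observation. *A network with activation $g(t+a)-g(t)$, multiplied by an input, is a limit of networks with activation $g$.* An induction in which the activation changes at each step then gives every monomial in the inputs. The next section contains the theorem and its proof, followed by an example.

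## 2 Approximation of Multiple Nonlinear Operators by Differencing

### 2.1 Operators as Functions on a Product

All functions are real valued and all compact sets are nonempty. We write $C(K)$ for the continuous functions on $K$ with the supremum norm.

An MNO assigns a real number $G(u)(y)(z)$ to an input function $u\in V$, an output location $y\in K_2$ and a selecting function $z\in Z$. We call $G$ continuous if this number is jointly continuous in $(u,y,z)$. Back & Chen (2002) write the range of $G$ as $C(K_2)\times C(K_3)$, but their approximation inequality concerns this real number. Our reading loses no generality: the networks are jointly continuous, so every $G$ which they approximate uniformly is jointly continuous too.

Their symbols $z_l$ are the samples $z(x'_l)$ below. A finite-dimensional selecting vector is the case where $K_3$ is finite. Their set $K_4$ does not enter the inequality, and we omit it.

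Apart from elementary calculus, we use only the following textbook result.

**Stone–Weierstrass theorem** (Stone 1948). *If $K$ is a compact Hausdorff space, every subalgebra of $C(K)$ which contains the constants and separates points is dense.*

Several ingredients of the proof are borrowed. Hornik, Stinchcombe & White (1989) applied Stone–Weierstrass to sums of products of neurons, and the product-space viewpoint appears in Jin et al. (2022). The use of Riemann sums over thresholds and difference quotients in a weight comes from Leshno et al. (1993). For smooth activations, Mhaskar (1996) obtains multivariate monomials from weight derivatives. The function $H$ below is, up to a factor, the classical Steklov average. The fact that some difference of a continuous nonpolynomial activation is again nonpolynomial appears in *Approximation Theory for Transformers* (2026). Our contribution is to reduce the theorem to the inclusion (2) and an induction over activations.

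### 2.2 The Multiple Operator Theorem

**Theorem 1** (Back & Chen 2002). *Let $g:\mathbb R\to\mathbb R$ be continuous, bounded and nonpolynomial. Let $K_1$ be a compact subset of a Banach space, let $K_2,K_3\subseteq\mathbb R^n$ be compact, and let $V\subseteq C(K_1)$ and $Z\subseteq C(K_3)$ be compact. Let $G$ be a continuous MNO on $V\times K_2\times Z$, and let $\epsilon>0$. Then there exist positive integers $M,N,P,m,p$, real numbers $c_i^{kh},\varphi_{il}^{kh},\rho_i^{kh},\xi_{ij}^k,\theta_i^k,\varsigma_k$, vectors $\omega_k\in\mathbb R^n$ and points $x_j\in K_1$, $x'_l\in K_3$ such that*

$$
\begin{aligned}
\Bigg|\,G(u)(y)(z)-\sum_{k=1}^N\sum_{i=1}^M\sum_{h=1}^P c_i^{kh}\,
&g\Big(\sum_{l=1}^p\varphi_{il}^{kh}z(x'_l)+\rho_i^{kh}\Big)\\
\times\;&g\Big(\sum_{j=1}^m\xi_{ij}^k u(x_j)+\theta_i^k\Big)\,
g(\omega_k\cdot y+\varsigma_k)\Bigg|<\epsilon
\end{aligned}
\tag{1}
$$

*for all $u\in V$, $y\in K_2$ and $z\in Z$.*

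**Proof.** Put $K=V\times K_2\times Z$, a compact metric space. Define three subspaces of $C(K)$, whose elements are functions of $(u,y,z)$:

$$
\begin{aligned}
L_1&=\operatorname{span}\{1,\ u(x):x\in K_1\},\\
L_2&=\operatorname{span}\{1,\ y_1,\dots,y_n\},\\
L_3&=\operatorname{span}\{1,\ z(x'):x'\in K_3\}.
\end{aligned}
$$

Let $L$ be any one of them. For continuous $\sigma:\mathbb R\to\mathbb R$, let $W_L(\sigma)$ be the closed linear span in $C(K)$ of the neurons $\sigma(f)=\sigma\circ f$, $f\in L$. Write $\Delta_a\sigma(t)=\sigma(t+a)-\sigma(t)$.

*Step 1. For every continuous $\sigma$, every $a\in\mathbb R$ and every $v\in L$,*

$$
v\cdot W_L(\Delta_a\sigma)\subseteq W_L(\sigma). \tag{2}
$$

Let $H(t)=\int_t^{t+a}\sigma(s)\,ds$, so that $H'=\Delta_a\sigma$. For $f\in L$ we have

$$
H(f)=\lim_{Q\to\infty}\frac aQ\sum_{q=0}^{Q-1}\sigma\Big(f+\frac{qa}{Q}\Big),
\qquad
v\,H'(f)=\lim_{\delta\to0}\frac{H(f+\delta v)-H(f)}{\delta}. \tag{3}
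$$

Both limits are uniform on $K$, because $f$ and $v$ are bounded and $\sigma$ and $H'$ are uniformly continuous on bounded intervals (for the second limit, apply the mean value theorem). The first limit gives $H(f)\in W_L(\sigma)$ for all $f\in L$. Since $f+\delta v\in L$, the second then gives $v\,(\Delta_a\sigma)(f)\in W_L(\sigma)$. Multiplication by $v$ is linear and continuous, so (2) follows.

*Step 2. For every bounded, continuous, nonconstant $\sigma$, the space $W_L(\sigma)$ contains all products $v_1\cdots v_r$ with $r\ge0$ and $v_1,\dots,v_r\in L$.*

We use induction on $r$, for all such $\sigma$ at once. For $r=0$, choose a constant $b$ with $\sigma(b)\ne0$. Since $b\in L$, we get $1\in W_L(\sigma)$.

For $r\ge1$, choose $a$ with $\kappa=\sigma(a)-\sigma(0)\ne0$. The function $\Delta_a\sigma$ is bounded and continuous. It is nonconstant, since otherwise $\sigma(ka)=\sigma(0)+k\kappa$ for $k=1,2,\dots$, and $\sigma$ would be unbounded. The induction hypothesis gives $v_2\cdots v_r\in W_L(\Delta_a\sigma)$, and (2) gives $v_1\cdots v_r\in W_L(\sigma)$.

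*Step 3. Conclusion.*

Let $A$ be the linear span of the functions $\pi_1\pi_2\pi_3$, where $\pi_\nu$ is a finite product of elements of $L_\nu$. This is an algebra containing the constants. It separates points, since two distinct triples $(u,y,z)$ differ in a value of $u$, a coordinate of $y$ or a value of $z$. Hence $A$ is dense in $C(K)$.

By Step 2, $\pi_\nu\in W_{L_\nu}(g)$. Multiplication in $C(K)$ is continuous, so $A$ lies in the closed linear span of the products $g(f_1)g(f_2)g(f_3)$ with $f_\nu\in L_\nu$. That closed span is therefore all of $C(K)$, and

$$
\Big\|G-\sum_{k=1}^N c_k\,g(f_3^k)\,g(f_1^k)\,g(f_2^k)\Big\|<\epsilon
$$

for some $c_k\in\mathbb R$ and $f_\nu^k\in L_\nu$. These functions involve finitely many sample points. Include them in lists $x_1,\dots,x_m$ and $x'_1,\dots,x'_p$, with weight zero wherever a point is unused. This is (1) with $M=P=1$. □

The proof shows where the network's nonlinearity comes from. Each difference of the activation allows one more multiplication by an input, and a bounded nonconstant activation can be differenced indefinitely without vanishing. The following two remarks are not needed for Theorem 1.

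*Boundedness can be dropped.* Step 1 uses only continuity, and iterating it gives
$$v_1\cdots v_r\,W_L(\Delta_a^r g)\subseteq W_L(g).$$
It therefore suffices to find, for each $r$, some $a$ with $\Delta_a^r g\not\equiv0$, for then $1\in W_L(\Delta_a^r g)$. If there were none, $g$ would agree on each grid $2^{-k}\mathbb Z$, $k\ge0$, with a polynomial of degree less than $r$. These polynomials agree on $\mathbb Z$, so they coincide, and by continuity $g$ would be a polynomial. (This characterization of polynomials goes back to Fréchet 1909.) Thus Theorem 1 holds for every continuous nonpolynomial $g$.

*The appeal to Stone–Weierstrass can be written out.* We recall a standard kernel argument, in the style of Landau. Fix $\eta>0$. The set $E=\{(s,t)\in K^2:|G(s)-G(t)|\ge\eta\}$ is compact, so there are finitely many $f_i\in A$ for which $d(s,t)=\sum_i(f_i(s)-f_i(t))^2$ is positive on $E$. After scaling, $d\le1$ on $K^2$ and $d\ge2\gamma$ on $E$, for some $\gamma\in(0,1/2)$. Choose $t_1,\dots,t_J$ so that the open sets $\{s:d(s,t_j)<\gamma\}$ cover $K$. Put $w_j=(1-d(\cdot,t_j))^r\in A$ and $S=\sum_jw_j$. Then $(1-\gamma)^r\le S\le J$, and

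$$
\Big\|G-\frac1S\sum_{j=1}^JG(t_j)w_j\Big\|\le\eta+2J\|G\|\Big(\frac{1-2\gamma}{1-\gamma}\Big)^r<2\eta
$$

for large $r$. The series $1/S=J^{-1}\sum_{k\ge0}(1-S/J)^k$ converges uniformly, so this approximant lies in the closure of $A$. Hence $G$ does too.

### Example

The limits in (3) give explicit weights. Consider an integrator whose input $u$ and gain $z$ are sampled at time zero and then held. Its output at time $y\in[0,1]$ is

$$
G(u)(y)(z)=z(0)\,u(0)\,y,\qquad |u(0)|\le1,\quad |z(0)|\le1 .
$$

Suppose that $\kappa=g(1)-g(0)\ne0$, and let $\mu$ be the modulus of continuity of $g$ on $[-1,2]$. For $0<\delta\le1$ and a positive integer $Q$, define

$$
T(t)=\frac1{\kappa\delta Q}\sum_{q=0}^{Q-1}\Big[g\Big(\delta t+\frac qQ\Big)-g\Big(\frac qQ\Big)\Big].
$$

Take $\sigma=g$ and $a=1$ in (3), and let $|t|\le1$. The Riemann sums for $H(\delta t)$ and $H(0)$ each have error at most $\mu(1/Q)$, and $|H'-\kappa|\le2\mu(\delta)$ on $[-\delta,\delta]$. Therefore

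$$
|T(t)-t|\le\beta:=\frac2{|\kappa|}\Big(\mu(\delta)+\frac{\mu(1/Q)}{\delta}\Big).
$$

The product $T(z(0))\,T(u(0))\,T(y)$ expands into a network of the form in (1), with error at most $(1+\beta)^3-1$. This is made arbitrarily small by choosing first $\delta$ and then $Q$, even if $g$ is nowhere differentiable.

## 3 Conclusions

We have proved the theorem of Back and Chen from the single inclusion $v\cdot W_L(\Delta_a\sigma)\subseteq W_L(\sigma)$ and the Stone–Weierstrass theorem, and shown that the activation need not be bounded. Step 3 works for any finite number of factors. With one or two factors it gives, for continuous nonpolynomial activations, the density theorems for functions, functionals and operators that preceded the MNO theorem.
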